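# The Price of Coherence: Sharp Bounds for Equivariant or Lipschitz Matrix-Free Backward Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A numerical primitive is coherent when its backward rule is the derivative of the value it returns. Peng et al. (2026) made the von Mises–Fisher (vMF) potential coherent, accurate and of fixed depth at once, by replacing a finite Bessel recurrence with a closed form. That recurrence evaluates a quadratic form $b^\top h(A)b$ for a known matrix. We determine what coherence costs when the symmetric matrix $A$ is learned and available only through products.

Suppose the backward rule uses $N$ matrix–vector products and returns a sum of $s$ vector–Jacobian products. Suppose also that it is rotation-equivariant, or bounded and Lipschitz with a dimension-free constant. As the dimension grows, the least worst-case error of a coherent forward is exactly the error of best polynomial approximation to $h$ in degree $\min\{N+1,2s\}$. Without coherence, degree $2N$ is attainable. For $b^\top A^{-1}b$ at large condition number $\chi$, a coherent rule of this kind needs order $\sqrt\chi\log(1/\varepsilon)$ vector–Jacobian products to reach a small error $\varepsilon$, although the exact gradient needs one. In the same model, the usual rank-one rule has the best exponential rate of coherence defect among convergent rules with bounded $s$. For a vMF score with a learned metric and concentration at least the Bessel order $\nu$, equivariant coherent rules with budget small relative to the dimension need $\Theta(\log\nu)$ vector–Jacobian products to retain error $O(\nu^{-3})$.

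## 1 Introduction

An iterative routine can be differentiated in two ways. The program can differentiate the loop that it ran, or it can insert the output of the loop into a formula for the derivative of the exact answer. The second choice is cheaper, but its result need not be the gradient of the reported value. Peng et al. (2026) call agreement between the two passes *coherence*, and show that its failure changes training trajectories in vMF learning. In their benchmark, differentiating the Bessel recurrence restores coherence at a cost in time and memory. Their closed-form pair, AR/FR, restores it at fixed depth, with a uniform error certificate $\nu^{-3}$.

They recommend pairing value and derivative as a general design principle. We ask how far this can be done without a long backward pass. The closest generalization of their primitive is a quadratic form in a function of a matrix, since the finite Bessel recurrence computes $b^\top A^{-1}b$ for an explicit banded matrix $A$. The same form, with a learned $A$, is the squared radius of a vMF score under a learned metric and the data term of a Gaussian-process likelihood.

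A short coherent backward looks plausible here. The exact gradient is $-xx^\top$ with $x=A^{-1}b$, so it takes a single vector–Jacobian product (VJP) through the map that produces $A$. Matrix-free software substitutes an approximate solution for $x$ (Gardner et al., 2018). Exact differentiation of a Lanczos approximation instead takes about one VJP per step (Krämer et al., 2024). One might hope to keep the short backward and find a forward that belongs to it.

We show that this is impossible for equivariant or uniformly Lipschitz rules in high dimension. **For these rules, the rank of a coherent gradient limits accuracy exactly as the degree of a polynomial does.** The lower bound allows arbitrary adaptive queries and places no limit on the cost of the forward pass.

Our main contributions are:

1. **The exact price of coherence.** For these rules, the optimal error with $N$ products and $s$ VJPs is that of polynomial degree $\min\{N+1,2s\}$, for every continuous $h$. The bound is exact for equivariant rules in dimension at least $2N+2s+3$, and asymptotically exact for Lipschitz rules (Theorem 2 and Proposition 4).
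2. **The optimal rate of the defect.** For the inverse, a rule of either type with bounded $s$ and sufficiently accurate gradients is nonconservative in high dimension. We find the sharp exponential rate of its distance from gradient fields as the gradient error tends to zero (Theorem 3).
3. **A limit on fixed-depth vMF evaluation.** Under a learned metric, we give bounds for the vMF score that match up to constants and the AR/FR error, when the concentration is at least $\nu$ (Corollary 5).

All statements concern exact arithmetic. Related work is in Appendix A and the proofs are in Appendix B.

## 2 Coherence and fidelity of matrix-free realizations

### 2.1 From the Bessel recurrence to a learned operator

The vMF potential is $\Phi_\nu(x)=\log I_\nu(x)-\nu\log x$, with derivative $R_\nu=I_{\nu+1}/I_\nu$. Miller's recurrence, started at order $M$, approximates $R_\nu$ by

$$
\widetilde R_{\nu,M}(x)=\frac{x}{2\nu+2}\;b^\top\bigl(I+x^2C^\top C\bigr)^{-1}b .
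\tag{1}
$$

Here $b$ is the first coordinate vector and $C$ is an explicit skew tridiagonal matrix (Appendix B.7). AR/FR can bypass the recurrence because this matrix is known up to one scalar. We now let the matrix vary.

Fix an interval $[\alpha,\beta]$, and let $\Omega_n$ be the set of real symmetric $n\times n$ matrices with spectrum in $(\alpha,\beta)$. Coordinates are numbered from zero, and $b=e_0$ in every dimension. For continuous $h$, set

$$
Q_h(A)=b^\top h(A)b,\qquad
E_m(h)=\min_{\deg\pi\le m}\ \max_{[\alpha,\beta]}|h-\pi| ,
$$

and write $\pi_m$ for the minimizing polynomial. Gradients refer to the Frobenius inner product on symmetric matrices. The matrix norm $\|\cdot\|$ is the operator norm.

### 2.2 Realizations and their budgets

Let $N,s\ge1$. A *backward rule with budget $(N,s)$* is a deterministic, Borel measurable algorithm of the following form. It chooses vectors $v_1,\dots,v_N$ adaptively, receives the products $Av_j$, and outputs

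$$
G(A)=\frac12\sum_{i=1}^{s}\bigl(x_iy_i^\top+y_ix_i^\top\bigr).
\tag{2}
$$

All other computation is free. When $A=A(\theta)$, the supplied parameter gradient is $\sum_i\nabla_\theta\,x_i^\top A(\theta)y_i$, with $x_i,y_i$ held fixed. Thus $s$ counts the VJPs of a rule that does not use the particular parametrization.

A *realization* is a pair $(L,G)$, where $G$ is such a rule and the forward $L:\Omega_n\to\mathbb R$ is any $C^1$ function. Its forward error, gradient error (for differentiable $Q_h$) and coherence defect are

$$
\varepsilon=\sup_A|L-Q_h|,\qquad
\gamma=\sup_A\|G-\nabla Q_h\|,\qquad
\eta=\sup_A\|G-\nabla L\| .
$$

The realization is *coherent* if $\eta=0$. We consider two regularity conditions, and either one suffices for our lower bounds.

- The realization is *equivariant* if $G(OAO^\top)=OG(A)O^\top$ for every orthogonal $O$ fixing $b$. This holds for rules built from $b$, products with $A$, inner products and linear combinations.
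- The realization is *$\Lambda$-Lipschitz* if $\|G(A)\|\le\Lambda$ and $\|G(A)-G(A')\|\le\Lambda\|A-A'\|_F$ on $\Omega_n$. Such a rule may use coordinates and nonlinear operations on vectors.

### 2.3 The saved-solution rule

For $h(t)=1/t$ on $[1,\chi]$ with $\chi>1$, Chebyshev's formula (see Achieser, 1956) reads

$$
E_m(h)=\frac{\chi-1}{2\chi}\,\rho^m,\qquad
\rho=\frac{\sqrt\chi-1}{\sqrt\chi+1}.
\tag{3}
$$

The counterpart of saving the Bessel ratio for the backward pass is to save an approximate solution of $Ax=b$. We record the standard guarantee for comparison.

**Proposition 1 (Saved-solution rule).** *For $h(t)=1/t$ on $[1,\chi]$, let $L=Q_{\pi_{2N}}$ and $G=-yy^\top$, where $y=\pi_N(A)b$. Both are computed from the same $N$ products, and $s=1$. The realization is equivariant and $\Lambda$-Lipschitz, and*

$$
\varepsilon\le E_{2N}(h),\qquad \gamma\le 3E_N(h),\qquad \eta\le C\rho^N ,
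$$

*where $\Lambda$ and $C$ depend only on $\chi$.*

One VJP therefore suffices for any accuracy in both value and gradient, provided a nonzero defect is allowed.

## 3 When a short backward cannot be coherent

### 3.1 Coherence limits fidelity

**Theorem 2 (Price of coherence).** *Let $h$ be continuous on $[\alpha,\beta]$, and put $m=\min\{N+1,2s\}$.*

*(i) If $n\ge2N+2s+3$, every coherent equivariant realization with budget $(N,s)$ has*

$$
\varepsilon\ge E_m(h).
$$

*(ii) For all $\Lambda,\delta>0$ there are $n_0$ and $\eta_0>0$, depending only on $h,\alpha,\beta,N,s,\Lambda,\delta$, with the following property. If $n\ge n_0$, every $\Lambda$-Lipschitz realization with budget $(N,s)$ and defect at most $\eta_0$ has*

$$
\varepsilon\ge E_m(h)-\delta .
$$

The proof averages the forward over random isometric embeddings of a small matrix. Averaging can destroy a rank bound, but here the compressed backward concentrates, so the bound survives. A resisting oracle confines the averaged gradient to a Krylov space. Rotational invariance then forces its coefficient matrix to be Hankel and anti-triangular, and the rank of such a matrix equals the degree of the polynomial that generates it. The averaged forward is therefore constant along a path that preserves the first $m$ spectral moments, while $Q_h$ changes along that path by almost $2E_m(h)$. Appendices B.1–B.3 give the argument.

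The hard distribution of inputs does not depend on the realization. The same bounds therefore hold for the worst-case expected error of a randomized method whose realization satisfies the hypotheses for each seed.

### 3.2 How small can the defect be?

Theorem 2 says that an accurate realization with few VJPs has a nonzero defect. For the inverse, we can determine the exponential rate of this defect.

**Theorem 3 (Defect rate).** *Let $h(t)=1/t$ on $[1,\chi]$, let $s\ge1$, and let $0<r<\rho$. There are $\gamma_0,c>0$, depending only on $\chi,s,r$, such that the following holds for every $N\ge1$ and $\Lambda>0$. For all sufficiently large $n$, every equivariant or $\Lambda$-Lipschitz realization with budget $(N,s)$ and gradient error at most $\gamma_0$ has*

$$
\eta\ge c\,r^N .
$$

Since $L$ is arbitrary, this bounds the distance from $G$ to every continuous gradient field. Peng et al. exhibit a nonconservative update for one implementation. In the present model, all sufficiently accurate rules with bounded $s$ are nonconservative.

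If $s$ is fixed and the gradient error tends to zero as $N$ grows, with the dimension large enough at each $N$, then $\liminf\eta^{1/N}\ge\rho$. The saved-solution rule attains this rate. Neither a redesigned forward nor a bounded number of additional VJPs improves it.

The proof, in Appendix B.4, itself uses a backward recurrence. Low rank and a small defect make the first column of the gradient nearly satisfy a short linear recurrence. Accuracy makes that column begin like a multiple of $\rho^k$, while the query budget makes it vanish beyond index $N$. Solving the recurrence from its zero end shows that its residual is at least of order $r^N$.

## 4 A paired realization with the optimal budget

### 4.1 Paired polynomial construction

Differentiating a best polynomial approximation attains the bound of Theorem 2.

**Proposition 4 (Matching realization).** *Let $h$ be continuous and $m=\min\{N+1,2s\}$. In every dimension, $L=Q_{\pi_m}$ and $G=\nabla L$ form a coherent realization with budget $(N,s)$ and $\varepsilon\le E_m(h)$. It is equivariant, and $\Lambda$-Lipschitz with $\Lambda$ independent of $n$. Its forward needs no additional products.*

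For the inverse and a target error $\varepsilon<E_1(h)$, put

$$
D=\left\lceil\frac{\log\bigl((\chi-1)/(2\chi\varepsilon)\bigr)}{\log(1/\rho)}\right\rceil .
$$

In dimension $n\ge2N+2s+3$, a coherent equivariant realization reaches this error **if and only if $N\ge D-1$ and $2s\ge D$.** For large $\chi$, $D$ is about $\tfrac12\sqrt\chi\log(1/(2\varepsilon))$. The table gives the resulting budgets for $\chi=10^4$ and $\varepsilon=10^{-6}$, where $D=657$.

| Realization with forward error at most $10^{-6}$ | Products $N$ | VJPs $s$ |
|---|---:|---:|
| Saved-solution rule | 329 | 1 |
| Optimal coherent equivariant rule | 656 | 329 |

This comparison is at equal forward error. A more accurate gradient costs the saved-solution rule more products, but no more VJPs.

### 4.2 Learning-level fidelity under a learned metric

Let $n=2\nu+2$, let $A$ have spectrum in $(1,\chi)$, and write $|u|_A=(u^\top A^{-1}u)^{1/2}$. For a class with unit direction $\mu$ and concentration $\kappa$, a feature $f$ and a temperature $\tau>0$, define

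$$
q(A)=\Phi_\nu\bigl(|\kappa\mu+f/\tau|_A\bigr)-\Phi_\nu\bigl(|\kappa\mu|_A\bigr).
\tag{4}
$$

With the Euclidean norm, this is the score of Peng et al., which AR/FR approximates within $1/(\tau\nu^3)$ for unit features. We now measure forward error against $q(A)$, and take the single query $f=\mu=b$.

**Corollary 5 (vMF score).** *Suppose $f=\mu=b$, $\kappa\ge\nu$ and $n\ge2N+2s+3$, and put $m=\min\{N+1,2s\}$. The infimum $\varepsilon_*$ of the forward error for (4), over coherent equivariant realizations with budget $(N,s)$, satisfies*

$$
\frac{\chi-1}{4\chi(1+4\sqrt\chi)}\cdot\frac{\rho^m}{\tau}
\;\le\;\varepsilon_*\;\le\;
C\,\frac{\rho^m+\nu^{-3}}{\tau},
$$

*where $C$ depends only on $\chi$. For coherent $\Lambda$-Lipschitz realizations, the lower bound holds up to $o(1)$ as $n\to\infty$ with $\chi,\tau,N,s,\Lambda$ fixed.*

For equivariant rules in this range of budgets, with $\chi$ and $\tau$ fixed, retaining error $O(\nu^{-3})$ requires

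$$
s\ge\frac{3\log\nu}{2\log(1/\rho)}-O(1),
$$

and that many VJPs suffice. The cubic certificate survives a learned metric, but the length of a coherent backward must grow with the dimension.

## 5 Discussion

The results require coherence everywhere, and they fail for discontinuous rules that are coherent only almost everywhere. For the inverse, round each coordinate of $\pi_{N-1}(A)b$ to a grid of mesh $E_{N-1}(h)/\sqrt n$, and call the result $z$. One more product gives

$$
L=2b^\top z-z^\top Az,\qquad G=-zz^\top .
$$

With $x=A^{-1}b$, the forward error is $(z-x)^\top A(z-x)\le4\chi E_{N-1}(h)^2$. The vector $z$ is locally constant outside finitely many algebraic hypersurfaces, so $G=\nabla L$ almost everywhere, with $s=1$. Nothing makes $L$ continuous across those hypersurfaces. A derivative check at a generic point therefore cannot certify coherence.

We do not know whether Theorem 2 holds for every $C^1$ forward when the rule is neither equivariant nor Lipschitz with a dimension-free constant. The model also excludes rules that exploit a known parametrization or have other access to $A$, such as a preconditioner built from its entries. AR/FR exploits a known parametrization, so our bounds are consistent with it.

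## 6 Conclusion

For the scalar vMF potential, coherence can be obtained at fixed depth. For a learned operator in high dimension, equivariant or uniformly Lipschitz coherent rules with $N$ products and $s$ VJPs achieve exactly the accuracy of polynomial degree $\min\{N+1,2s\}$. Within these classes, the long backward pass of a differentiated iteration is necessary, even when the exact gradient has rank one.

# Supplementary Material

## A Related work

**Coherent numerical primitives.** The distinction between coherence and fidelity, and the AR/FR certificate used in Corollary 5, are due to Peng et al. (2026). Baur and Strassen (1983) show that the gradient of an arithmetic program costs at most a constant multiple of the program. Their upper bound is compatible with our result, which counts two kinds of operator calls separately and optimizes over all approximating forwards.

**Differentiating matrix functions.** Gardner et al. (2018) insert approximate solves into exact derivative formulas. Kandolf et al. (2020) and Singh et al. (2026) approximate derivatives of matrix functions by Krylov methods. Han et al. (2018) differentiate Chebyshev expansions, and Proposition 4 is this familiar construction with a count of its calls.

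The closest algorithmic work is Krämer et al. (2024), who differentiate $k$ Lanczos steps exactly with about $2k$ products and $k$ VJPs. The resulting quadrature has error at most $2E_{2k-1}(h)$, while our lower bound at budget $(2k,k)$ is $E_{2k}(h)$. We know of no earlier lower bound on the cost of coherence in this model.

**Matrix–vector lower bounds.** The resisting oracle and the use of moment-matched spectra are classical (Nemirovsky, 1992). Chewi et al. (2024), Dereziński et al. (2026) and Shamir (2026) prove lower bounds for randomized matrix–vector algorithms. These works limit accuracy in terms of $N$. Accuracy requirements alone cannot force $s>1$ for the inverse, by Proposition 1.

**Structured matrices.** The relations among commutators, Bezoutians and Hankel matrices used in Lemma 7 are standard (Heinig and Rost, 1984). Our contribution is to derive this structure from coherence for a general query algorithm, while preserving the rank of its output.

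## B Theoretical proofs and auxiliary identities

In Appendices B.1–B.4 we take $[\alpha,\beta]=[-1,1]$. An affine change of $A$ preserves budgets and equivariance, and changes $\Lambda,\gamma,\eta$ by constant factors.

Write $\Pi=I-bb^\top$, $[B,\Gamma]=B\Gamma-\Gamma B$, and

$$
\mathcal K_j(B)=\operatorname{span}\{b,Bb,\dots,B^jb\}.
$$

A matrix $B\in\Omega_d$ is *cyclic* if $\mathcal K_{d-1}(B)=\mathbb R^d$.

### B.1 Reduction to an invariant forward

A *frame* is a matrix $V\in\mathbb R^{n\times d}$ with orthonormal columns $V_0=b,V_1,\dots,V_{d-1}$. For $B\in\Omega_d$, we have $VBV^\top\in\Omega_n$ and

$$
Q_h(VBV^\top)=Q_h(B).
\tag{5}
$$

Given a realization, define

$$
\ell(B)=\mathbb E\,L(VBV^\top),
$$

where $V$ is a uniformly random frame. The set of frames is compact, so $\ell$ is $C^1$, with

$$
\nabla\ell(B)=\mathbb E\,V^\top\nabla L(VBV^\top)V.
$$

By (5), $|\ell-Q_h|\le\varepsilon$.

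We have $\ell(OBO^\top)=\ell(B)$ for every orthogonal $O$ fixing $b$. Take $O=e^{tT}$, with $T=\Pi T\Pi$ skew, and differentiate at $t=0$. This gives $\operatorname{tr}(T[B,\nabla\ell(B)])=0$. Since the commutator is skew,

$$
\Pi\,[B,\nabla\ell(B)]\,\Pi=0 .
\tag{6}
$$

**Lemma 6 (Averaging preserves rank and support).** *Let $d\ge N+2$ and $n\ge d+N+2s$. Let $(L,G)$ have budget $(N,s)$ and be equivariant or $\Lambda$-Lipschitz. For every cyclic $B\in\Omega_d$ there is a symmetric $\Gamma$ with*

$$
\operatorname{rank}\Gamma\le2s,\qquad
\operatorname{range}\Gamma\subseteq\mathcal K_N(B),\qquad
\|\Gamma-\nabla\ell(B)\|\le\eta+\xi .
$$

*In the equivariant case, $\xi=0$. In the Lipschitz case, $\xi=C(d,N,s)\Lambda/\sqrt n$ and $\|\Gamma\|\le\Lambda$. If $Q_h$ is differentiable, then also $\|\Gamma-\nabla Q_h(B)\|\le\gamma$.*

*Proof.* Orthonormalizing $b,Bb,\dots$ conjugates $B$ to a tridiagonal matrix by an orthogonal map fixing $b$. By invariance of $\ell$ and $Q_h$, we may assume that $B$ is tridiagonal and $\mathcal K_N(B)=\operatorname{span}\{e_0,\dots,e_N\}$. Set

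$$
X(V)=V^\top G(VBV^\top)V .
$$

Then $\|\mathbb EX(V)-\nabla\ell(B)\|\le\eta$.

*A random resisting oracle.* Let $g_1,\dots,g_{d-1}$ be independent standard Gaussian vectors in $\mathbb R^n$. We build a frame $W$ while running the rule, starting from $W_0=b$.

For $1\le j\le N$, receive the query $v_j$. Let $W_j$ be the normalized projection of $g_j$ onto the orthogonal complement of $W_0,\dots,W_{j-1},v_1,\dots,v_j$. Answer the query with

$$
\sum_{i<j}\langle v_j,W_i\rangle\sum_{k\le i+1}B_{ki}W_k ,
$$

which uses only columns already chosen.

After the last answer, the rule outputs the vectors in (2). For $j>N$, define $W_j$ in the same way, orthogonally to all earlier columns, all queries and all $2s$ output vectors. Each excluded subspace has dimension less than $k_0=d+N+2s\le n$, so the construction is defined almost surely.

We have $\langle v_j,W_i\rangle=0$ for $i\ge j$. Hence every answer equals $WBW^\top v_j$, and the output is $G(WBW^\top)$. This output annihilates $W_j$ for $j>N$. Thus $X(W)$ has rank at most $2s$ and range in $\mathcal K_N(B)$.

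Differentiating (5) gives $W^\top\nabla Q_h(WBW^\top)W=\nabla Q_h(B)$, so $\|X(W)-\nabla Q_h(B)\|\le\gamma$. It remains to find an outcome with $\|X(W)-\mathbb EX(V)\|\le\xi$. We then take $\Gamma=X(W)$.

*The equivariant case.* Any two frames differ by an orthogonal map fixing $b$. Hence $X$ is constant, and every outcome works.

*The Lipschitz case.* Clearly $\|X(W)\|\le\Lambda$. Construct the uniform frame $V$ by applying Gram–Schmidt to $b,g_1,\dots,g_{d-1}$, and put

$$
Z=[\,b,\ g_1/\sqrt n,\ \dots,\ g_{d-1}/\sqrt n\,].
$$

The projection $P$ that defines $W_j$ depends only on $g_1,\dots,g_{j-1}$, and has corank $k\le k_0$. We have

$$
\|W_j-Z_j\|^2
=\Bigl(1-\frac{\|Pg_j\|}{\sqrt n}\Bigr)^2+\frac{\|(I-P)g_j\|^2}{n}.
$$

Since $(1-\sqrt u)^2\le(1-u)^2$ for $u\ge0$, the conditional expectation is at most

$$
\frac{k^2+2(n-k)}{n^2}+\frac kn\le\frac{2k_0+2}{n}.
$$

The same estimate holds for $V_j$.

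Because $\|B\|\le1$, each entry of $X$ is $4\Lambda$-Lipschitz on frames in the Frobenius norm. Extend each entry to $\mathbb R^{n\times d}$ with the same constant. By the Gaussian Poincaré inequality, a $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$ (Boucheron et al., 2013). Therefore $\operatorname{Var}X_{ij}(Z)\le16\Lambda^2/n$. Comparing both $W$ and $V$ with $Z$ gives

$$
\mathbb E\,\bigl|X_{ij}(W)-\mathbb EX_{ij}(V)\bigr|
\le\frac{4\Lambda}{\sqrt n}\Bigl(1+2\sqrt{d(2k_0+2)}\Bigr).
$$

Sum over $i,j$, and choose an outcome at which the sum is at most its expectation. ∎

### B.2 Rank equals degree

For a polynomial $\varphi(x)=\sum_kc_kx^k$, the product rule gives

$$
\nabla Q_\varphi(B)=\sum_{i,j\ge0}c_{i+j+1}\,(B^ib)(B^jb)^\top .
\tag{7}
$$

**Lemma 7 (Polynomial form of an invariant gradient).** *Let $d\ge N+2$, and let $B\in\Omega_d$ be cyclic. Suppose $\Gamma$ is symmetric, has rank at most $2s$ and range in $\mathcal K_N(B)$, and satisfies $\Pi[B,\Gamma]\Pi=0$. Then $\Gamma=\nabla Q_\varphi(B)$ for a polynomial $\varphi$ of degree at most $\min\{N+1,2s\}$.*

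*Proof.* The vectors $u_i=B^ib$, $0\le i\le N+1$, are linearly independent. Write

$$
\Gamma=\sum_{i,j\le N}H_{ij}u_iu_j^\top,\qquad
P(x,y)=\sum_{i,j\le N}H_{ij}x^iy^j .
$$

Then $\operatorname{rank}H=\operatorname{rank}\Gamma$. The coefficient of $u_iu_j^\top$ in $[B,\Gamma]$ is the coefficient of $x^iy^j$ in $(x-y)P(x,y)$.

Now $\Pi u_0=0$, while $\Pi u_1,\dots,\Pi u_{N+1}$ are independent. The hypothesis therefore says that $(x-y)P$ has no monomial containing both variables. Thus

$$
(x-y)P(x,y)=\varphi(x)-\widetilde\varphi(y)
$$

for polynomials of degree at most $N+1$. Setting $x=y$ shows that $\widetilde\varphi=\varphi$. Dividing by $x-y$ gives $H_{ij}=c_{i+j+1}$, where the $c_k$ are the coefficients of $\varphi$. By (7), $\Gamma=\nabla Q_\varphi(B)$.

If $\varphi$ has degree $k\ge1$, the leading $k\times k$ block of $H$ has $c_k\ne0$ on its antidiagonal and zeros below it. This block is nonsingular, so $k\le2s$. ∎

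### B.3 Proof of Theorem 2

We may assume $E_m=E_m(h)>0$. Set $d=N+3$, so that $d\ge m+2$, and fix $\delta>0$.

**A path with fixed moments.** By the Chebyshev alternation theorem, $h-\pi_m$ takes the values $\pm E_m$ alternately at $m+2$ ordered points $\lambda_i$. The divided-difference weights $1/\prod_{j\ne i}(\lambda_i-\lambda_j)$ alternate in sign and annihilate polynomials of degree at most $m$. A multiple $\sigma$ of these weights therefore satisfies

$$
\sum_i|\sigma_i|=1,\qquad
\sum_i\sigma_i\lambda_i^k=0\quad(0\le k\le m),\qquad
\sum_i\sigma_ih(\lambda_i)=E_m .
$$

Multiply all nodes by a factor slightly below one. They now lie in $(-1,1)$, the first two identities persist, and the last sum changes arbitrarily little. Add distinct nodes in $(-1,1)$ with $\sigma_i=0$ until there are $d$ nodes.

For small $\vartheta>0$ and $t\in[-1,1]$, the weights

$$
w_i(t)=\frac{\vartheta}{d}+(1-\vartheta)\bigl(|\sigma_i|+t\sigma_i\bigr)
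$$

are positive and sum to one. Apply Gram–Schmidt to $(\sqrt{w_i(t)})_i,e_1,\dots,e_{d-1}$ to obtain a smooth family of orthogonal matrices $O_t$, and put

$$
B_t=O_t^\top\operatorname{diag}(\lambda_i)\,O_t .
$$

Each $B_t$ is cyclic, and $Q_\varphi(B_t)=\sum_iw_i(t)\varphi(\lambda_i)$ for every $\varphi$. Consequently

$$
\langle\nabla Q_\varphi(B_t),\dot B_t\rangle=0\qquad\text{whenever }\deg\varphi\le m .
\tag{8}
$$

If the change of nodes and $\vartheta$ are small enough, then also

$$
Q_h(B_1)-Q_h(B_{-1})\ge2E_m-\delta .
\tag{9}
$$

We claim that, under either set of hypotheses,

$$
|\ell(B_1)-\ell(B_{-1})|\le\delta .
\tag{10}
$$

Since $|\ell-Q_h|\le\varepsilon$, inequalities (9) and (10) give $\varepsilon\ge E_m-\delta$. This is part (ii). In part (i), the dimension requirement does not involve $\delta$, so we may let $\delta\to0$.

**Proof of (10) in case (i).** Here $n\ge d+N+2s$ and $\eta=\xi=0$, so Lemma 6 gives $\Gamma=\nabla\ell(B_t)$. By (6) and Lemma 7, this equals $\nabla Q_\varphi(B_t)$ for some $\varphi$ of degree at most $m$, which may depend on $t$. By (8), $\frac{d}{dt}\ell(B_t)=0$.

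**Proof of (10) in case (ii).** Consider the pairs $(t,\Gamma)$ with $t\in[-1,1]$ and $\Gamma$ symmetric, of norm at most $\Lambda$, of rank at most $2s$, and with range in $\mathcal K_N(B_t)$. They form a compact set, since $\mathcal K_N(B_t)$ varies continuously.

On this set, Lemma 7 and (8) show that $\langle\Gamma,\dot B_t\rangle$ vanishes wherever $\Pi[B_t,\Gamma]\Pi$ does. By compactness, there is $\zeta_0>0$ such that

$$
\|\Pi[B_t,\Gamma]\Pi\|\le2\zeta_0
\quad\Longrightarrow\quad
|\langle\Gamma,\dot B_t\rangle|\le\delta/4 .
$$

Decrease $\zeta_0$ so that also $d\,\zeta_0\max_t\|\dot B_t\|\le\delta/4$. Take $\eta_0=\zeta_0/2$, and take $n_0\ge d+N+2s$ so large that $\xi\le\zeta_0/2$ for $n\ge n_0$.

The matrix $\Gamma$ from Lemma 6 is then within $\zeta_0$ of $\nabla\ell(B_t)$. By (6), it satisfies $\|\Pi[B_t,\Gamma]\Pi\|\le2\zeta_0$. Therefore

$$
\Bigl|\frac{d}{dt}\ell(B_t)\Bigr|
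\le|\langle\Gamma,\dot B_t\rangle|+|\langle\nabla\ell(B_t)-\Gamma,\dot B_t\rangle|
\le\frac\delta2 .
$$

Integrating over $[-1,1]$ proves (10). ∎

Inequalities (9) and (10) also bound from below the mean of $|L-Q_h|$ at $A=VB_{\pm1}V^\top$, with a uniform sign and frame. Averaging over seeds gives the statement about randomized methods in Section 3.1.

### B.4 Proof of Theorem 3

Put

$$
a=\frac{\chi+1}{\chi-1}=\frac{\rho+\rho^{-1}}2 ,
$$

and substitute $A=\frac{\chi-1}{2}(aI-B)$. After rescaling by constants depending on $\chi$, the target is $h(x)=1/(a-x)$ on $[-1,1]$. Fix $r<r_1<r_2<\rho$, and in this normalization set

$$
\gamma_0=4^{-s}\rho^2(\rho-r_2)^{2s}.
$$

**The test matrix.** Let $J\in\Omega_d$ be tridiagonal, with zero diagonal and off-diagonal entries $1/2$. It is cyclic, with $\mathcal K_N(J)=\operatorname{span}\{e_0,\dots,e_N\}$. We have $\nabla Q_h(J)=xx^\top$ for $x=(aI-J)^{-1}b$, and substitution verifies that

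$$
x_k=\frac{2\rho\,(\rho^k-\rho^{2d-k})}{1-\rho^{2d+2}} .
$$

Choose $d\ge N+2s+2$ so large that $|x_kx_0-4\rho^{k+2}|\le\gamma_0$ for $k\le2s$.

Take $\Gamma$ from Lemma 6 at $J$, and extend it by zeros to all nonnegative indices. Put $\zeta=\eta+\xi$ and $y_k=\Gamma_{k0}$. Then

$$
y_k=0\quad(k>N),\qquad
|y_k-4\rho^{k+2}|\le2\gamma_0\quad(k\le2s).
\tag{11}
$$

**A small defect makes $\Gamma$ nearly Hankel.** Let $\Delta_{ij}=\Gamma_{i+1,j}-\Gamma_{i,j+1}$. For $1\le i,j\le d-1$,

$$
\Delta_{ij}-\Delta_{i-1,j-1}=2[J,\Gamma]_{ij},
$$

and by (6) the right side has absolute value at most $4\zeta$. Also $\Delta_{ij}=0$ when $\max\{i,j\}\ge N+1$. Summing along diagonals gives $|\Delta_{ij}|\le4(N+1)\zeta$ for all $i,j$. Summing along antidiagonals then gives

$$
|\Gamma_{ij}-y_{i+j}|\le8s(N+1)\zeta\qquad(i\ge0,\ 0\le j\le2s).
$$

**Low rank gives a short recurrence.** The first $2s+1$ columns of $\Gamma$ are linearly dependent. Choose $P(z)=\sum_{j\le2s}P_jz^j$ with $\sum_j|P_j|=1$ and $\sum_jP_j\Gamma_{ij}=0$ for every $i$.

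Let $S$ be the shift $(Sy)_i=y_{i+1}$. The residual $\omega=P(S)y$ satisfies

$$
|\omega_i|\le8s(N+1)\zeta\qquad\text{for all }i.
\tag{12}
$$

**Solving from the zero end.** Factor $P=P_{\rm in}P_{\rm out}$, where $P_{\rm in}$ is monic and has exactly the roots of $P$ in $|z|<r_2$, with multiplicity. Cauchy's estimate and the factorization into roots give

$$
\frac1{2s+1}\le\max_{|z|=1}|P(z)|\le|P_{\rm out}(0)|\,(1+r_2^{-1})^{2s}.
$$

Hence, for $|z|\le r_1$,

$$
|P_{\rm out}(z)|\ge|P_{\rm out}(0)|\,(1-r_1/r_2)^{2s}\ge c_1 ,
$$

where $c_1>0$ depends only on $s,r_1,r_2$. The Taylor coefficients $a_i$ of $1/P_{\rm out}$ therefore satisfy $|a_i|\le r_1^{-i}/c_1$.

On sequences supported in $\{0,\dots,N\}$ we have $S^{N+1}=0$, so

$$
P_{\rm in}(S)y=\sum_{i\le N}a_iS^i\omega .
$$

By (12),

$$
\bigl|(P_{\rm in}(S)y)_0\bigr|\le\frac{8s(N+1)^2}{c_1}\,r_1^{-N}\zeta .
\tag{13}
$$

On the other hand, $|P_{\rm in}(\rho)|\ge(\rho-r_2)^{2s}$, and the absolute values of the coefficients of $P_{\rm in}$ sum to at most $4^s$. By (11),

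$$
\bigl|(P_{\rm in}(S)y)_0\bigr|
\ge4\rho^2(\rho-r_2)^{2s}-2\cdot4^s\gamma_0
=2\rho^2(\rho-r_2)^{2s}.
\tag{14}
$$

Combining (13) and (14) gives

$$
\zeta\ge\frac{c_2\,r_1^N}{(N+1)^2}\ge2c\,r^N ,
$$

with $c_2,c>0$ independent of $N$. Finally, take $n\ge d+N+2s$ so large that $\xi\le c\,r^N$. Then $\eta\ge c\,r^N$. ∎

### B.5 Proofs of the upper bounds

**Proposition 4.** Let $c_k$ be the coefficients of $\pi_m$, with $c_k=0$ for $k>m$. Formula (7) uses only the vectors $A^ib$ with $i\le m-1\le N$. Their inner products, together with those of $A^Nb$, give $b^\top A^kb$ for all $k\le2N$. This determines $L$, since $m\le2N$.

Every nonzero term of (7) has $i+j\le2s-1$, and hence $\min\{i,j\}<s$. Grouping terms by the smaller index puts $\nabla L$ in the form (2), with

$$
x_{i+1}=A^ib,\qquad
y_{i+1}=c_{2i+1}A^ib+2\sum_{j>i}c_{i+j+1}A^jb\qquad(0\le i<s),
$$

where pairs with $2i+1>m$ are omitted. The spectral theorem gives the error bound. Equivariance and the dimension-free Lipschitz bound follow from (7), because $\|A\|$ is bounded on $\Omega_n$. ∎

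**Proposition 1.** The product count and the forward error follow as above, and equivariance is immediate. With $x=A^{-1}b$, we have $\|x\|\le1$ and $\|y-x\|\le E_N(h)\le1$. Hence $\|yy^\top-xx^\top\|\le3E_N(h)$.

Markov's inequality bounds the derivative of a degree-$k$ polynomial on $[1,\chi]$ by $2k^2/(\chi-1)$ times its maximum modulus. Apply it to each term of $h-\pi_k=\sum_{j\ge k}(\pi_{j+1}-\pi_j)$. By (3),

$$
\max|h'-\pi_k'|=O\bigl((k+1)^2\rho^k\bigr).
$$

In an eigenbasis of $A$, the derivative of $A\mapsto\varphi(A)$ multiplies entries by divided differences of $\varphi$. Hence

$$
\|\nabla Q_\varphi\|_F\le\max|\varphi'|,\qquad
\|\varphi(A)-\varphi(A')\|_F\le\max|\varphi'|\,\|A-A'\|_F .
$$

The first bound, with $\varphi=h-\pi_{2N}$, gives $\eta\le3E_N(h)+O(N^2\rho^{2N})=O(\rho^N)$. The second, with $\varphi=\pi_N$, gives a Lipschitz constant depending only on $\chi$. ∎

### B.6 Proof of Corollary 5

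Let $h(t)=1/t$. For $f=\mu=b$, we have $q(A)=\psi(Q_h(A))$, where $Q_h(A)\in[1/\chi,1]$ and

$$
\psi(u)=\int_\kappa^{\kappa+1/\tau}\sqrt u\,R_\nu(t\sqrt u)\,dt .
$$

Up to a constant, $\Phi_\nu$ is the cumulant generating function of one coordinate of a uniform point on the unit sphere. Hence $R_\nu$ is increasing, with values in $[0,1]$ on the positive axis. The recurrence

$$
R_\nu(x)=\frac{x}{2\nu+2+xR_{\nu+1}(x)}
$$

shows that $R_\nu(x)\ge x/(2\nu+2+x)$ and that $R_\nu(x)/x$ is decreasing. In particular, $0\le xR_\nu'(x)\le R_\nu(x)$. Differentiating $\psi$ now gives

$$
\frac{R_\nu(\kappa\sqrt u)}{2\tau\sqrt u}\le\psi'(u)\le\frac1{\tau\sqrt u}\qquad(u>0).
\tag{15}
$$

**Lower bound.** Since $\kappa\ge\nu\ge1$, inequality (15) gives

$$
\psi'\ge c_\psi:=\frac1{2\tau(1+4\sqrt\chi)}\qquad\text{on }[1/\chi,1].
$$

The proof of (10) did not use the accuracy of $L$, so it applies here. Together with (5) and (9), it gives

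$$
2\sup|L-q|\ge c_\psi\,(2E_m(h)-\delta)-\delta .
$$

In the equivariant case, let $\delta\to0$ and use (3). In the Lipschitz case, each $\delta>0$ is admissible for all sufficiently large $n$.

**Upper bound.** If $E_m(h)>1/(2\chi)$, then $\rho^m>1/\chi$. The zero realization then suffices, because $|q|\le1/\tau$.

Otherwise $Q_{\pi_m}(A)\in[1/(2\chi),2]$. Peng et al. (2026, Theorem 2) prove that their smooth elementary potential $F_{R,\nu}$ satisfies $|F_{R,\nu}'-R_\nu|\le\nu^{-3}$ on $[0,\infty)$ for $\nu\ge10/9$. This applies because $n\ge7$. Put

$$
\widehat\psi(u)=F_{R,\nu}\bigl((\kappa+1/\tau)\sqrt u\bigr)-F_{R,\nu}\bigl(\kappa\sqrt u\bigr),
\qquad L=\widehat\psi\circ Q_{\pi_m}.
$$

The gradient of $L$ is a scalar multiple of $\nabla Q_{\pi_m}$, so it is equivariant and has budget $(N,s)$ by Proposition 4. We have $|\widehat\psi(u)-\psi(u)|\le\sqrt u/(\tau\nu^3)$. With (15), this gives

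$$
|L-q|\le\frac{\sqrt2}{\tau\nu^3}+\frac{\sqrt{2\chi}}{\tau}\,E_m(h). \qquad\blacksquare
$$

### B.7 The finite recurrence as a quadratic form

Miller's recurrence, normalized by $y_\nu=1$, is

$$
2i\,y_i+x\,(y_{i+1}-y_{i-1})=0\quad(\nu<i\le M),\qquad y_{M+1}=0 ,
$$

and $\widetilde R_{\nu,M}(x)=y_{\nu+1}$. Let $D=\operatorname{diag}(2i)_{\nu<i\le M}$, and let $K$ have entries $1$ directly above the diagonal and $-1$ directly below it. The system is $(D+xK)y=xb$. With the skew matrix $C=D^{-1/2}KD^{-1/2}$,

$$
y_{\nu+1}=\frac{x}{2\nu+2}\,b^\top(I+xC)^{-1}b .
$$

The symmetric part of $(I+xC)^{-1}$ is $(I+x^2C^\top C)^{-1}$, which proves (1). ∎
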